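# Critical Poisson Sampling Rates for Output Regulation of Linear Systems with Stationary Exogenous Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the error of a linear time-invariant plant must be sampled for exact output regulation when the exogenous signal is a stationary process with an arbitrary spectral measure. Several sensors deliver noise-free, time-stamped samples at independent Poisson times. For a stabilizable and detectable plant whose regulator equations have a finite-variance solution, we determine the admissible sampling rates up to the boundary of the region. Two conditions appear. First, the sensors that see an unstable mode must together sample faster than twice its growth rate. Second, for every nonzero subspace of the error space, the rate of independent measurements of that subspace must exceed the bandwidth of the open-loop error confined to it. Under these conditions a linear time-varying regulator drives the error to zero in mean square. The first condition is necessary for every regulator. The non-strict form of the second is necessary for linear regulators, and for all regulators when the signal is Gaussian. For Hurwitz plants and bounded, strictly stationary signals whose steady-state input has a known bound, we also construct a single regulator that uses no model of the plant or of the spectrum. Under the same conditions, it makes the time-averaged squared error vanish almost surely.

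## 1. Introduction

### 1.1 Background

In the output regulation problem (ORP), a feedback must stabilize a plant and remove the effect of an exogenous signal from an error variable. The classical solution places a model of the signal generator in the loop [1]. It has been adapted to sampled measurements with bounded inter-sampling intervals [2, 3]. Basu, Ferrante and Fiacchini [4] allowed unbounded intervals by taking Poisson sampling times. They combined a hybrid observer, a post-processing internal model and a stabilizer, gave sufficient matrix inequalities, and explored numerically how large the sampling rate has to be.

In these works the exogenous signal consists of finitely many spectral lines. Known lines can be tracked even beyond the Nyquist frequency [5]. Periodic signals, non-periodic signals and unknown harmonics have also been studied [6, 7, 8], but not with the aim of finding the least sampling rate. Once the spectral lines have nonzero width, the signal has a positive number of degrees of freedom per unit time, and the sampling rate becomes a limitation even for a stable plant.

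Sampling theory suggests what the limit should be. Stable reconstruction of a scalar signal requires a rate at least equal to the measure of its spectrum [9]. Related lower bounds are known for Gaussian processes [10] and for multichannel sampling [11]. In the other direction, Poisson sampling does not alias spectra [12]. For scalar signals limited to a bounded interval of frequencies, recovery from irregular or random samples is treated in [13, 14, 15]. Deterministic two-sided uniqueness sets for scalar spectra of finite measure are constructed in [16, 17].

These results do not settle the control question. A regulator has only past samples. The error has several components, and the directions in which the signal acts vary with frequency. The spectrum may be unbounded and may have a singular part, so the signal need not be analytic. Finally, the samples contain an unknown and possibly unstable free response.

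### 1.2 Contributions

Theorem 1 gives the region of Poisson rates for which exact mean-square regulation is possible, up to its boundary. It assumes noise-free samples, stabilizability, detectability and solvability of the regulator equations. Its bandwidth converse covers linear regulators and, for Gaussian signals, all regulators. That converse also holds for every other signal-independent sampling scheme with the same mean rates. Thus no such scheme improves on Poisson sampling in terms of bandwidth, even if it is tailored to the spectrum.

The main step is Theorem 2, a one-sided, multichannel uniqueness theorem for Poisson samples. To our knowledge, the sufficiency of its subspace condition is new. The proof uses a trace comparison of the kind familiar from density theorems [9, 18]. It replaces analyticity by small frequency shifts, an idea adapted from Amrein and Berthier [19]. The converse follows Landau's dimension count. The condition on unstable modes is the counterpart of known thresholds for Kalman filtering [20, 21], and we do not regard it as a new contribution.

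Theorem 3 removes all model knowledge for Hurwitz plants and bounded, strictly stationary signals. It needs a bound on the steady-state input, and its conclusion concerns time averages. Its regulator searches a countable list of candidates, as in [22], and evaluates them using the fact that Poisson arrivals see time averages [23].

Section 2 states the problem and Section 3 builds the regulator. Section 4 contains the theorems and their proofs. Examples and conclusions follow in Sections 5 and 6.

### 1.3 Notations

$P$ and $\mathbb E$ denote probability and expectation, $\|\cdot\|_2=(\mathbb E\|\cdot\|^2)^{1/2}$, and $\mathrm j=\sqrt{-1}$. For a matrix $M$, $M^\dagger$ is the pseudoinverse and $\lambda_{\max}(M)$ is the largest real part of an eigenvalue. $P_V$ is the orthogonal projector onto $V$, and $V\ominus V'=V\cap V'^\perp$. A real subspace is identified with its complexification. The Lebesgue measure of a set $\Omega$ is $|\Omega|$. For functions on $\mathbb R$ we write $(U_tf)(s)=f(s+t)$ and $\operatorname{ev}_tf=f(t)$. The letter $c$ denotes positive constants that may change from line to line.

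## 2. Problem Formulation

Consider the plant
$$
\dot x=Ax+Bu+Ew,\qquad e=Cx-Fw,\qquad x(0)=x_0, \tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $e\in\mathbb R^p$ and an unknown deterministic $x_0$. The exogenous signal $w$ is a measurable $\mathbb R^q$-valued process on $\mathbb R$ with
$$
\mathbb E[w(t)w(s)^\top]=\int e^{\mathrm j\omega(t-s)}W(\omega)\,\nu(d\omega),\qquad \nu=\frac{d\omega}{2\pi}+\nu_s. \tag{2}
$$
Here $\nu_s$ is a symmetric singular measure, $W(-\omega)=\overline{W(\omega)}\ge0$, and $\int\operatorname{tr}W\,d\nu<\infty$. Every mean-square continuous, wide-sense stationary process has this form. For a harmonic exosystem with a stationary random initial state, $W=0$ Lebesgue almost everywhere (a.e.).

There are $\ell$ sensors. Sensor $i$ delivers $(t,H_ie(t))$ at the times $t\ge0$ of a Poisson process $\Lambda_i\subset\mathbb R$ of intensity $\lambda_i>0$. The real matrices $H_i$ satisfy $\bigcap_i\ker H_i=\{0\}$, and $w,\Lambda_1,\dots,\Lambda_\ell$ are independent. We write $\Lambda=(\Lambda_1,\dots,\Lambda_\ell)$. The sampling model of [4] is $\ell=1$, $H_1=I$.

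A *regulator* is a measurable rule that computes a locally integrable input $u(t)$ from the data delivered before $t$. It is *linear* if, for fixed sampling times, $u(t)$ is linear in the sampled values.

**Assumption 1.** $(A,B)$ is stabilizable and $(A,C)$ is detectable. ⋄

**Assumption 2.** There are measurable matrix functions $X,R$ with $\int\operatorname{tr}(XWX^*+RWR^*)\,d\nu<\infty$ such that, $\nu$-a.e.,
$$
(\mathrm j\omega X-AX-BR-E)W=0,\qquad (CX-F)W=0. \tag{3}
$$
⋄

These are the regulator equations, written frequency by frequency. They are solvable, for instance, if the spectral measure $W\nu$ has compact support on which $\begin{bmatrix}A-\mathrm j\omega I&B\\C&0\end{bmatrix}$ has full row rank. By averaging, we may assume $X(-\omega)=\overline{X(\omega)}$ and $R(-\omega)=\overline{R(\omega)}$.

**Problem 1.** Find a regulator with the following two properties.

1. If $w$ is replaced by $0$, the loop is mean exponentially stable (MES): there are $c,\gamma>0$ with $\mathbb E\|x(t)\|^2\le ce^{-\gamma t}\|x_0\|^2$ for all $x_0$ and $t\ge0$.
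2. For the signal (2) and every $x_0$, the second moments of $x(t)$ and $u(t)$ are bounded, and $\mathbb E\|e(t)\|^2\to0$.

To state the solvability conditions, let
$$
G(s)=C(sI-A)^{-1}E-F,\qquad \Phi(\omega)=G(\mathrm j\omega)W(\omega)G(\mathrm j\omega)^*.
$$
The matrix $\Phi$ is defined Lebesgue a.e. For a subspace $Y\subset\mathbb R^p$, put
$$
r(Y)=\sum_{i=1}^{\ell}\lambda_i\dim(H_iY),\qquad
b(Y)=\frac1{2\pi}\int\dim\big(Y\cap\operatorname{ran}\Phi(\omega)\big)\,d\omega. \tag{4}
$$
Thus $r(Y)$ counts the scalar measurements of a $Y$-valued signal per unit time, and $b(Y)$ is the bandwidth of the open-loop error inside $Y$. The two conditions are:

- **(C1)** Whenever $Av=sv$ with $v\ne0$ and $\operatorname{Re}s\ge0$, we have $\sum_{i:\,H_iCv\ne0}\lambda_i>2\operatorname{Re}s$.
- **(C2)** $r(Y)>b(Y)$ for every nonzero subspace $Y\subset\mathbb R^p$.

The singular part of the spectrum appears in neither condition.

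## 3. Solution Outline of the Predictive Internal Model

The regulator consists of a predictor, which plays the role of the internal model, a hybrid observer and a stabilizer:
$$
u=\hat u_s+K\chi,\qquad A+BK\ \text{Hurwitz}. \tag{5}
$$
The predictor output $\hat u_s$ estimates the steady-state input. The observer state $\chi$ estimates the deviation from the steady state.

We first represent random variables as functionals on a space of functions. Let $\mathcal W$ be the Hilbert space of the functions
$$
f(t)=\int e^{\mathrm j\omega t}W(\omega)^{1/2}g(\omega)\,\nu(d\omega),\qquad g\in L^2(\nu;\mathbb C^q),\quad g(\omega)\in\operatorname{ran}W(\omega), \tag{6}
$$
with $\|f\|=\|g\|$. Its elements are bounded and continuous. The group $U_t$ acts unitarily on it, and complex conjugation acts isometrically.

By (2), the random variable $\sum_ka_k^\top w(t_k)$ and the functional $f\mapsto\sum_ka_k^\top f(t_k)$ have the same norm. We therefore identify the closed linear span of $w$ with the dual of $\mathcal W$. Since $w$ and $\Lambda$ are independent, this identification can be used conditionally on the sampling times.

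The *output* of $(x_0,f)\in\mathbb C^n\oplus\mathcal W$ is the function $y=Cx-Ff$ on $\mathbb R$, where $\dot x=Ax+Ef$ and $x(0)=x_0$. We introduce three spaces:

- $\mathcal Y$ is the Hilbert space of all outputs, with the quotient norm;
- $\mathcal N=\{Ce^{A\cdot}x_0:x_0\in\mathbb C^n\}$ is the space of free responses;
- $\mathcal W_0$ is the set of $f\in\mathcal W$ for which some $x_0$ gives the zero output.

All three are invariant under translation and conjugation. The space $\mathbb C^n\oplus\mathcal W_0$ is the sum of $\mathbb C^n$ and the kernel of the output map, so $\mathcal W_0$ is closed. Moreover,
$$
\mathcal K:=\mathcal Y/\mathcal N\cong\mathcal W/\mathcal W_0\cong\mathcal W_0^\perp \tag{7}
$$
isometrically. Hence $U_t$ is unitary on $\mathcal K$, although it need not be unitary on $\mathcal Y$.

A *steady-state pair* consists of bounded linear maps $\mathbf X:\mathcal W\to\mathbb C^n$ and $\mathbf R:\mathcal W\to\mathbb C^m$, commuting with conjugation, such that for every $f$ the function $x(t)=\mathbf XU_tf$ satisfies
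$$
\dot x=Ax+B\mathbf RU_tf+Ef,\qquad Cx=Ff.
$$
Assumption 2 provides one, namely $\mathbf Xf=\int XW^{1/2}g\,d\nu$ and $\mathbf Rf=\int RW^{1/2}g\,d\nu$. Let $x_s(t)$ and $u_s(t)$ be the random vectors that correspond to $\mathbf XU_t$ and $\mathbf RU_t$. They are real, have constant second moments, and solve the plant equations with $e=0$.

**Property 1.** *There is a steady-state pair with $\mathbf R=0$ on $\mathcal W_0$.*

*Proof.* Choose $L_o$ such that $A_o=A+L_oC$ is Hurwitz, and set
$$
\mathbf X_0f=\int_0^\infty e^{A_os}(E-L_oF)f(-s)\,ds.
$$
Let $f\in\mathcal W_0$, and let $x$ be a trajectory with zero output. Both $x(t)$ and $\mathbf X_0U_tf$ solve $\dot x=A_ox+(E-L_oF)f$. Therefore $C\mathbf X_0U_tf-Ff(t)=Ce^{A_ot}x_1$ for some $x_1$.

The left side is bounded on $\mathbb R$ and $A_o$ is Hurwitz, so both sides vanish. Thus $\mathbf X_0U_tf$ solves $\dot x=Ax+Ef$, $Cx=Ff$. The projector $P_0=P_{\mathcal W_0}$ commutes with translation and conjugation. Hence $\big(\mathbf X(I-P_0)+\mathbf X_0P_0,\ \mathbf R(I-P_0)\big)$ is the required pair. ∎

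The predictor is built from this pair. The regulator knows its past input, so it can compute the samples $H_iy(t)$ of the open-loop error
$$
y(t)=e(t)-\int_0^tCe^{A(t-s)}Bu(s)\,ds. \tag{8}
$$
We extend $y$ to negative times by solving (1) with $u=0$. For an interval $J$, let $\mathcal D(J)$ be the space of finite sums
$$
\sum_i\sum_{t\in\Lambda_i\cap J}a_{i,t}^\top H_iy(t)\qquad\text{with}\qquad\sum_i\sum_{t\in\Lambda_i\cap J}a_{i,t}^\top H_iCe^{At}=0.
$$
These sums do not depend on $x_0$, so they are functionals on $\mathcal W$. For fixed sampling times, define
$$
\hat u_s(t)=\text{the componentwise orthogonal projection of }u_s(t)\text{ onto }\mathcal D([0,t)). \tag{9}
$$
This is a finite least-squares problem, and we take its minimum-norm coefficients. They are real, measurable in the sampling times, and continuous in $t$ between samples. If $w$ is replaced by $0$, then $\hat u_s=0$.

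To define the observer, let $V_i$ be the unobservable subspace of $(A,H_iC)$.

**Property 2.** *For a.e. $(\tau_1,\dots,\tau_n)\in\mathbb R^n$, $\ \bigcap_{k=1}^n\ker(H_iCe^{A\tau_k})=V_i$.*

*Proof.* Suppose that the intersection of the first $k$ kernels contains some $v\notin V_i$. The analytic function $H_iCe^{A\tau}v$ has only isolated zeros, so a.e. choice of $\tau_{k+1}$ lowers the dimension of the intersection. This can happen at most $n$ times. ∎

Fix $T,\varepsilon>0$ and divide time into windows of length $T$. In a given window, let $t_{i1},\dots,t_{in}$ be the first $n$ sampling times of sensor $i$. Let $\tau_{ik}$ be their offsets from the start of the window, and put $O_{ik}=H_iCe^{A\tau_{ik}}$. Let $\mathcal I$ be the set of sensors for which these $n$ samples exist and
$$
\mathcal G_i:=\sum_kO_{ik}^\top O_{ik}\ge\varepsilon P_{V_i^\perp}.
$$
The observer starts from $\chi(0)=0$, flows inside each window, and jumps at its end:
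$$
\dot\chi=(A+BK)\chi,\qquad
\chi^+=\chi+e^{AT}\Big(\sum_{i\in\mathcal I}\mathcal G_i\Big)^{\dagger}\sum_{i\in\mathcal I}\sum_{k=1}^nO_{ik}^\top H_i(e-C\chi)(t_{ik}). \tag{10}
$$

**Property 3.** *Under (C1), $T$ and $\varepsilon$ can be chosen so that the regulator (5), (9), (10) satisfies part 1 of Problem 1. It then also satisfies part 2, provided that $\eta=\hat u_s-u_s$ obeys $\|\eta(t)\|_2\to0$.*

*Proof.* Put $\tilde x=x-x_s$ and $\tilde\chi=\tilde x-\chi$. Then $e=C\tilde x$ and, inside the windows,
$$
\dot{\tilde x}=(A+BK)\tilde x-BK\tilde\chi+B\eta,\qquad\dot{\tilde\chi}=A\tilde\chi+B\eta. \tag{11}
$$
The matrix $\sum_{i\in\mathcal I}\mathcal G_i$ has kernel $V_{\mathcal I}=\bigcap_{i\in\mathcal I}V_i$, where $V_\emptyset=\mathbb R^n$. Its pseudoinverse has a deterministic bound. The post-jump values $\tilde\chi_k=\tilde\chi(kT^+)$ therefore satisfy
$$
\big\|\tilde\chi_{k+1}-e^{AT}P_{V_{\mathcal I}}\tilde\chi_k\big\|\le c\int_{kT}^{(k+1)T}\|\eta(t)\|\,dt.
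$$

By Property 2, $P[i\notin\mathcal I]$ tends, as $\varepsilon\to0$, to the probability that sensor $i$ has fewer than $n$ samples in the window. For each $T$ we can thus choose $\varepsilon$ so that $P[i\notin\mathcal I]\le c(1+T)^ne^{-\lambda_iT}$, with $c$ independent of $T$.

For a set $S$ of sensors with $V_S\neq\{0\}$, let $\alpha_S=\lambda_{\max}(A|_{V_S})$. An eigenvector $v\in V_S$ has $H_iCv=0$ for all $i\in S$. Hence (C1) gives $2\alpha_S<\sum_{i\notin S}\lambda_i$. By independence of the sensors,
$$
\vartheta^2:=\mathbb E\|e^{AT}P_{V_{\mathcal I}}\|^2\le c(1+T)^{n(\ell+2)}\sum_{S:\,V_S\ne\{0\}}\exp\Big(\big(2\alpha_S-\textstyle\sum_{i\notin S}\lambda_i\big)T\Big).
$$
Take $T$ so large that $\vartheta<1$. The set $\mathcal I$ of a window is independent of the value $\tilde\chi_k$ at its start, so
$$
\|\tilde\chi_{k+1}\|_2\le\vartheta\|\tilde\chi_k\|_2+c\int_{kT}^{(k+1)T}\|\eta(t)\|_2\,dt.
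$$

When $w$ is replaced by $0$, we have $x_s=0$ and $\eta=0$, and this inequality and (11) give MES. In general $\|\eta(t)\|_2\le\|u_s(0)\|_2$ by (9). If also $\|\eta(t)\|_2\to0$, then $\tilde\chi$ and $\tilde x$ are bounded and tend to zero in mean square. Part 2 follows. ∎

It remains to make the predictor converge. Define the closed subspaces
$$
M_t=\{y\in\mathcal Y:\ H_iy(s)=0\ \text{ for all } i \text{ and all } s\in\Lambda_i,\ s<t\}. \tag{12}
$$
They decrease as $t$ increases, and $U_tM_s(\Lambda)=M_{s-t}(\Lambda-t)$. We shall see that convergence reduces to the following question.

**Problem 2.** Find conditions on the rates under which $M_0=\{0\}$ almost surely (a.s.).

## 4. Main Results

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If (C1) and (C2) hold, the linear regulator (5), (9), (10), with $T,\varepsilon$ as in Property 3, solves Problem 1.*

*(b) If (C1) fails, no regulator satisfies part 1 of Problem 1.*

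*(c) Suppose that $r(Y)<b(Y)$ for some subspace $Y$, and let $x_0=0$. There is $c>0$ such that*
$$
\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E\|e(s)\|^2ds\ge c
$$
*for every linear regulator, and for every regulator if $w$ is zero-mean Gaussian. This remains true if the $\Lambda_i$ are arbitrary locally finite random sets, jointly independent of $w$, with $\mathbb E\,\#(\Lambda_i\cap[0,t])\le\lambda_it+o(t)$.*

If $r\ge b$ on all subspaces, then (C2) holds after any increase of all the rates. So only boundary points of the rate region are left undecided. For one sensor with $H_1=I$, the critical rate is
$$
\lambda^\star=\max\Big\{2\lambda_{\max}(A),\ \sup_{Y\ne\{0\}}\frac{b(Y)}{\dim Y}\Big\}. \tag{13}
$$

Part (a) rests on the following answer to Problem 2, which needs neither of the two assumptions.

**Theorem 2.** *If (C2) holds, then $M_0=\{0\}$ a.s.*

The idea is that, if some outputs escape all past samples, every new sample must carry new information about them. The rate at which such information can arrive is limited by their bandwidth.

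We use spectral multiplicity theory [24, Ch. 7]. Let $U_t$ be a strongly continuous unitary group on a separable Hilbert space $\mathcal H$. Its absolutely continuous part $\mathcal H_{ac}$ is a direct integral $\int^\oplus\mathcal H(\omega)\,d\omega/2\pi$, on which $U_t$ multiplies by $e^{\mathrm j\omega t}$. Put
$$
m_{\mathcal H}(\omega)=\dim\mathcal H(\omega),\qquad\beta(\mathcal H)=\frac1{2\pi}\int m_{\mathcal H}(\omega)\,d\omega.
$$
Multiplicities add under orthogonal sums, so they do not increase on passing to invariant subspaces or quotients. If an injective bounded operator $\mathcal H_{ac}\to\mathcal H'$ intertwines two such groups, its polar decomposition gives $m_{\mathcal H}\le m_{\mathcal H'}$ a.e.

**Lemma 1.** *Let $\Gamma\ge0$ be a trace-class operator on $\mathcal H$ such that*
$$
\int_{\mathbb R}\langle\Gamma U_t\xi,U_t\xi\rangle\,dt\le\|\xi\|^2\qquad\text{for all }\xi\in\mathcal H. \tag{14}
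$$
*Then $\operatorname{tr}\Gamma\le\beta(\mathcal H)$.*

*Proof.* We may assume $\beta(\mathcal H)<\infty$. Write $\Gamma=\sum_k\langle\cdot,\gamma_k\rangle\gamma_k$. By (14) with $\xi=\gamma_k$, the spectral measure of $\gamma_k$ has a square-integrable Fourier transform. Hence $\gamma_k\in\mathcal H_{ac}$. For $\xi\in\mathcal H_{ac}$, Plancherel's identity turns (14) into
$$
\sum_k\int|\langle\xi(\omega),\gamma_k(\omega)\rangle|^2\frac{d\omega}{2\pi}\le\|\xi\|^2.
$$
Choose measurable fields $\xi_1,\xi_2,\dots$ whose nonzero values at $\omega$ form an orthonormal basis of $\mathcal H(\omega)$. Summing the inequality over these fields gives $\sum_k\|\gamma_k\|^2\le\beta(\mathcal H)$. ∎

**Lemma 2.** *(a) Let $\mathcal Y'$ be a separable Hilbert space of continuous functions $\mathbb R\to\mathbb C^p$ on which evaluations and translations are bounded. Let $\mathcal N'$ be a finite-dimensional translation-invariant subspace. If $U_t$ induces a strongly continuous unitary group on $\mathcal K'=\mathcal Y'/\mathcal N'$, then $m_{\mathcal K'}\le p$ a.e.*

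*(b) Let $\mathcal K_Y$ be the image in $\mathcal K$ of the $Y$-valued functions in $\mathcal Y$. Then $m_{\mathcal K_Y}(\omega)\le\dim(Y\cap\operatorname{ran}\Phi(\omega))$ a.e. In particular, $\beta(\mathcal K_Y)\le b(Y)$.*

Here and below, the image of a closed subspace in the quotient is closed, because the space factored out is finite-dimensional.

*Proof.* (a) Choose a nonzero polynomial $a$ with $a(U_1)\mathcal N'=\{0\}$. Since $a(e^{\mathrm j\omega})\ne0$ a.e., the operator $a(U_1)$ is injective on $\mathcal K'_{ac}$. The map $[y]\mapsto(a(U_1)y)(0)\in\mathbb C^p$ is well defined and bounded. On $\mathcal K'_{ac}$, its components are inner products with vectors $\kappa_1,\dots,\kappa_p$.

Suppose that $[y]\in\mathcal K'_{ac}$ is orthogonal to every $\kappa_k$ in a.e. fiber. Its translates have the same property, so $a(U_1)y\equiv0$, and hence $[y]=0$. Therefore $\kappa_1(\omega),\dots,\kappa_p(\omega)$ span a.e. fiber.

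(b) Let $a(z)=\sum_ka_kz^k$ be the characteristic polynomial of $e^A$. If $y$ is the output of $(x_0,f)$, the Cayley–Hamilton theorem gives
$$
(a(U_1)y)(t)=\sum_ka_k\Big(\int_0^kCe^{A(k-s)}Ef(t+s)\,ds-Ff(t+k)\Big).
$$
This is the convolution of $f$ with a compactly supported matrix measure. Testing on exponentials shows that its symbol is $a(e^{\mathrm j\omega})G(\mathrm j\omega)$ whenever $\mathrm j\omega$ is not an eigenvalue of $A$.

Under (6) and (7), an element $[y]\in(\mathcal K_Y)_{ac}$ corresponds to a function $g$ that vanishes $\nu_s$-a.e. Thus
$$
(a(U_1)y)(t)=\int e^{\mathrm j\omega t}a(e^{\mathrm j\omega})\,GW^{1/2}g\,\frac{d\omega}{2\pi}.
$$
The left side is $Y$-valued, so $GW^{1/2}g\in Y\cap\operatorname{ran}\Phi$ a.e. If $GW^{1/2}g=0$ a.e., then $a(U_1)[y]=0$, and so $[y]=0$. Hence
$$
[y]\mapsto(1+\|GW^{1/2}\|)^{-1}GW^{1/2}g
$$
is an injective bounded intertwiner into $\int^\oplus(Y\cap\operatorname{ran}\Phi(\omega))\,d\omega/2\pi$. ∎

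The next lemma takes the place of analyticity. It says that the samples from a bounded stretch of the past do not change which components of $y(0)$ are determined. All the random projectors below are jointly measurable in $(t,\Lambda)$, since they are obtained from evaluation functionals by taking range projectors, complements and monotone limits.

**Lemma 3.** *If $b(\mathbb R^p)<\infty$, then for every $L>0$ we have $\operatorname{ev}_0M_0=\operatorname{ev}_0M_{-L}$ a.s.*

*Proof.* Let $Q_t$ be the orthogonal projector of $\mathbb C^p$ onto $\operatorname{ev}_tM_{t-L}\ominus\operatorname{ev}_tM_t$. Then $Q_t(\Lambda)=Q_0(\Lambda-t)$. We must show that $\rho=P[Q_0\ne0]$ is zero. Since the spaces (12) decrease,
$$
y\in M_t,\ s\le t\quad\Longrightarrow\quad Q_sy(s)=0. \tag{15}
$$

*Step 1: a larger space with bounded bandwidth.* The set $\Omega=\{\omega:\Phi(\omega)\ne0\}$ has finite measure. Fix an integer $N\ge1$. By continuity of translation in $L^1$, there is $\theta\in(0,2\pi/L)$ such that
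$$
\Big|\bigcup_{k=0}^N(\Omega+k\theta)\Big|\le|\Omega|+1.
$$
Let $\mathcal Y'=\sum_{k=0}^Ne^{\mathrm jk\theta\cdot}\mathcal Y$, with the quotient norm from $\mathcal Y^{N+1}$, and let $\mathcal N'=\sum_{k=0}^Ne^{\mathrm jk\theta\cdot}\mathcal N$.

The space $\mathcal K'=\mathcal Y'/\mathcal N'$ is a quotient of $\mathcal K^{N+1}$, where the $k$-th copy carries the unitary group $e^{\mathrm jk\theta t}U_t$. So translation is unitary on $\mathcal K'$, and
$$
m_{\mathcal K'}(\omega)\le\sum_{k=0}^Nm_{\mathcal K}(\omega-k\theta).
$$
By Lemma 2(b), $m_{\mathcal K}$ vanishes a.e. outside $\Omega$. By Lemma 2(a), $m_{\mathcal K'}\le p$. Hence
$$
\beta(\mathcal K')\le\frac{p(|\Omega|+1)}{2\pi}, \tag{16}
$$
and this bound does not depend on $N$.

*Step 2: new information on a fine grid.* Put $\delta=L/N$ and
$$
M'_t=\{y\in\mathcal Y':\ Q_sy(s)=0\ \text{ for } s=t-\delta,\ t-2\delta,\dots\}.
$$
Then $M'_{t+\delta}$ is a subspace of $M'_t$ of codimension at most $p$.

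Suppose that $Q_t\ne0$. Choose $y\in M_{t-L}$ with $Q_ty(t)\ne0$, and set
$$
y_1(s)=y(s)\prod_{k=1}^N\big(e^{\mathrm j\theta(s-t)}-e^{-\mathrm j\theta k\delta}\big).
$$
This function belongs to $\mathcal Y'$ and vanishes at $t-\delta,\dots,t-N\delta$. By (15), $Q_sy_1(s)=0$ for all $s\le t-L$. The product is nonzero at $s=t$, because $0<\theta k\delta<2\pi$. Therefore $y_1\in M'_t\setminus M'_{t+\delta}$.

The finite-dimensional spaces $M'_{t+\delta}\cap\mathcal N'\subset M'_t\cap\mathcal N'$ have dimensions with the same distribution, so they coincide a.s. Denote images in $\mathcal K'$ by a bar, and let $\Pi_t$ be the projector onto $\bar M'_t\ominus\bar M'_{t+\delta}$. It follows that $\Pi_0\ne0$ a.s. on the event $Q_0\ne0$.

*Step 3: counting.* For each $s$, the projectors $\Pi_{s+k\delta}$, $k\in\mathbb Z$, are mutually orthogonal. Integrating Bessel's inequality over $s\in[0,\delta)$ gives
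$$
\frac1\delta\int_{\mathbb R}\|\Pi_t\xi\|^2dt\le\|\xi\|^2.
$$
Also $\Pi_t(\Lambda)=U_{-t}\Pi_0(\Lambda-t)U_t$. Taking expectations shows that $\Gamma=\delta^{-1}\mathbb E\Pi_0$ satisfies (14). By Lemma 1 and (16),
$$
\frac{N\rho}{L}\le\operatorname{tr}\Gamma\le\frac{p(|\Omega|+1)}{2\pi}.
$$
Since $N$ is arbitrary, $\rho=0$. ∎

*Proof of Theorem 2.* Let $M$ be the closure of $\bigcup_tM_t$. Its projector is the strong limit of $P_{M_t}$ as $t\to-\infty$. For every $t$, it therefore depends only on the sampling times before $t$. By Kolmogorov's zero–one law and separability, $M$ is a.s. equal to a deterministic subspace.

Since $U_tM(\Lambda)=M(\Lambda-t)$, this subspace is translation invariant. It is also invariant under conjugation. Thus $Y=\operatorname{ev}_0M$ is the complexification of a real subspace, and every function in $M$ is $Y$-valued. It suffices to prove $Y=\{0\}$.

The finite-dimensional spaces $\operatorname{ev}_0M_{-L}$, $L=1,2,\dots$, increase to $Y$. Condition (C2) implies $b(\mathbb R^p)<\infty$, so Lemma 3 gives
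$$
\operatorname{ev}_0M_0=Y\quad\text{a.s.} \tag{17}
$$
Put $M^i_t=\{y\in M_t:H_iy(t)=0\}$. Let $\Pi_t^i$ be the projector of $\mathcal K_Y$ onto $\bar M_t\ominus\bar M_t^i$, where bars now denote images in $\mathcal K$. By Property 2 and $\bigcap_i\ker H_i=\{0\}$, we have $M_0\cap\mathcal N=\{0\}$ a.s. Hence (17) yields
$$
\operatorname{rank}\Pi_0^i=\dim(M_0/M_0^i)=\dim(H_iY)\quad\text{a.s.}
$$

Almost surely no two sensors sample at the same time. If $t\in\Lambda_i$ and $s>t$, then $M_s\subset M_t^i$. So the projectors $\Pi^i_t$, over all $i$ and all $t\in\Lambda_i$, are mutually orthogonal.

The projector $\Pi_t^i$ depends only on the sampling times before $t$. By the Mecke formula [25, Thm. 4.1], the expected sum of $\|\Pi_t^i\xi\|^2$ over $t\in\Lambda_i$ equals $\lambda_i$ times its expected integral. Consequently,
$$
\|\xi\|^2\ge\mathbb E\sum_i\sum_{t\in\Lambda_i}\|\Pi_t^i\xi\|^2=\sum_i\lambda_i\int_{\mathbb R}\mathbb E\|\Pi_0^iU_t\xi\|^2dt.
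$$
Thus $\Gamma=\sum_i\lambda_i\mathbb E\Pi_0^i$ satisfies (14) on $\mathcal K_Y$. Lemmas 1 and 2(b) give
$$
r(Y)=\operatorname{tr}\Gamma\le b(Y).
$$
By (C2), $Y=\{0\}$. ∎

*Proof of Theorem 1.* (a) Fix sampling times for which $M_0=\{0\}$. Let $f\in\mathcal W$ be annihilated by $\mathcal D((-\infty,0))$.

Take any output associated with $f$, and list its samples in $[-t,0)$ as a vector. Every row vector that annihilates the samples of all free responses also annihilates this vector. Hence the vector equals the samples of some free response. The initial states $x_0$ for which the output of $(x_0,f)$ has zero samples in $[-t,0)$ therefore form a nonempty affine space.

These affine spaces decrease with $t$, so they stabilize. Some output of $f$ thus lies in $M_0=\{0\}$. This means $f\in\mathcal W_0$, and Property 1 gives $\mathbf Rf=0$.

By duality, the components of $u_s(0)$ lie in the closure of $\mathcal D((-\infty,0))$. Stationarity and dominated convergence now give
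$$
\|\eta(t)\|_2^2=\sum_{k=1}^m\mathbb E\operatorname{dist}^2\big(u_{s,k}(0),\mathcal D([-t,0))\big)\longrightarrow0.
$$
Property 3 completes the proof of (a).

(b) Let $w=0$ and suppose that the loop is MES. Let $Av=sv$ with $v\neq0$, and put $S=\{i:H_iCv\ne0\}$. Consider the event that no sensor in $S$ samples during $[0,t]$. On this event, the initial states $0$, $\operatorname{Re}v$ and $\operatorname{Im}v$ produce the same data and the same input.

By MES, the state started from $0$ is zero at time $t$ a.s. On the event above, the other two states are therefore the real and imaginary parts of $e^{st}v$. Their second moments add up to at least
$$
\|v\|^2\exp\Big(\big(2\operatorname{Re}s-\textstyle\sum_{i\in S}\lambda_i\big)t\Big).
$$
MES forces the exponent to be negative, which is (C1).

(c) For $a>0$, let $\Delta$ be the set of frequencies, outside a Lebesgue-null set carrying $\nu_s$, at which
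$$
\max\big\{|\omega|,\ \|(\mathrm j\omega I-A)^{-1}\|,\ \|(GW^{1/2})^\dagger\|\big\}\le a.
$$
By monotone convergence, we can fix $a$ so that
$$
b_a:=\frac1{2\pi}\int_\Delta\dim(Y\cap\operatorname{ran}\Phi)\,d\omega>r(Y).
$$
Let $\mathcal P\subset L^2(\mathbb R;\mathbb C^p)$ consist of the functions $y$ whose Fourier transform $\hat y$ lies in $Y\cap\operatorname{ran}\Phi$ on $\Delta$ and vanishes elsewhere. These functions are continuous and $Y$-valued. Computing the Hilbert–Schmidt norm of $\operatorname{ev}_s$ shows that every orthonormal basis $(\phi_k)$ of $\mathcal P$ satisfies
$$
\sum_k\|\phi_k(s)\|^2=b_a\qquad\text{for all }s. \tag{18}
$$

For $y\in\mathcal P$, define $f_y$ by (6) with $g=(GW^{1/2})^\dagger\hat y$ on $\Delta$ and $g=0$ elsewhere. Then $\|f_y\|\le a\|y\|$. Moreover, $y$ is the output of $(x_y,f_y)$, where
$$
x_y=\int_\Delta(\mathrm j\omega I-A)^{-1}EW^{1/2}g\,\frac{d\omega}{2\pi}.
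$$
Fix the sampling times in $[0,t]$. Let $\mathcal P'$ consist of those $y\in\mathcal P$ for which $x_y=0$ and all samples in $[0,t]$ vanish. Its codimension is at most
$$
k_t=n+\sum_i\#(\Lambda_i\cap[0,t])\dim(H_iY).
$$

Let $y_w$ be the open-loop error (8) for $x_0=0$. By induction over the sampling times, $e(s)-y_w(s)$ is, for $s\le t$, a function of the samples of $y_w$ in $[0,t]$. This function is linear for a linear regulator. If $w$ is zero-mean Gaussian, a linear function minimizes the mean-square error among all measurable functions. In both cases it suffices to treat linear functions.

Then $e(s)$ is a vector of functionals on $\mathcal W$, and it takes the value $y(s)$ at $f_y$ for every $y\in\mathcal P'$. Hence, for an orthonormal basis $(\phi'_k)$ of $\mathcal P'$,
$$
\mathbb E\big[\|e(s)\|^2\,\big|\,\Lambda\big]\ge a^{-2}\sum_k\|\phi'_k(s)\|^2.
$$
Complete this basis to one of $\mathcal P$ by adding at most $k_t$ functions, each of unit $L^2$ norm. By (18),
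$$
\int_0^t\mathbb E\big[\|e(s)\|^2\,\big|\,\Lambda\big]\,ds\ge a^{-2}(b_at-k_t).
$$
Since $\mathbb Ek_t\le r(Y)t+o(t)$, the claim holds with $c=a^{-2}(b_a-r(Y))$. ∎

**Remark 1.** Constant gains cannot achieve the conclusion of Theorem 1(a) when $b(\mathbb R^p)>0$. Consider a finite-dimensional linear regulator that flows, jumps and produces $u$ from its state with constant matrices, as in [4]. Suppose that the whole closed loop is MES.

The conditional mean of the state given $w$ then obeys a stable time-invariant system, obtained by replacing each jump with $\lambda_i$ times its increment. The transfer matrix from $w$ to $\mathbb E[e\,|\,w]$ is $SG$, where $S$ is rational and $S(\infty)=I$. By Jensen's inequality,
$$
\liminf_{t\to\infty}\mathbb E\|e(t)\|^2\ge\frac1{2\pi}\int\operatorname{tr}(S\Phi S^*)\,d\omega>0
$$
at every choice of finite rates. □

The predictor (9) needs exact models of the plant and of the spectrum. For stable plants, both can be dispensed with at no cost in sampling rate, if the error is measured by its time average.

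**Theorem 3.** *Fix $m$, the matrices $H_i$, and $\bar u>0$. There is a regulator, depending only on these data and satisfying $\|u(t)\|\le\bar u$, with the following property. Suppose that*

- *the plant (1), of any order, has $A$ Hurwitz;*
- *$w$ is bounded and strictly stationary;*
- *some steady-state pair satisfies $\|u_s(0)\|\le\bar u$ a.s.;*
- *the rates satisfy (C2).*

*Then, for every $x_0$, the state is bounded and*
$$
\lim_{t\to\infty}\frac1t\int_0^t\|e(s)\|^2ds=0\quad\text{a.s.}
$$

*Proof.* *Step 1: the regulator.* A *candidate* is a triple $(k,\psi,\hat h)$ of the following kind:

- $k\ge1$ is an integer;
- $\hat h$ belongs to a fixed countable dense subset of $L^1(\mathbb R_+;\mathbb R^{p\times m})$;
- $\psi$ belongs to a fixed countable family of Lipschitz maps into the ball of radius $\bar u$ in $\mathbb R^m$. For each $k$, the family is dense, for locally uniform convergence, in the continuous maps into that ball.

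A candidate applies $u(t)=\psi(\hat z_k(t))$. The vector $\hat z_k(t)$ lists, for each sensor $i$, the ages of its $k$ latest samples before $t$ and the values of $H_i(e-\hat h*u)$ at those times. Here $u$ is the input actually applied, extended by zero to negative times. Until these samples exist, the candidate applies $0$.

Fix a list in which every candidate occurs infinitely often. The regulator has *levels* $l=1,2,\dots$, all initially open. Level $l$ has a pointer into the list and an account $S_l$. The account is the sum of $\|H_ie(t)\|^2$ over the samples received while that level is in control.

At the start $\tau=N^2$ of the epoch $[N^2,(N+1)^2)$, the following operations are performed.

1. Each open level with $S_l>2^{-l}\tau$ is closed, and its pointer advances by one.
2. Each closed level with $S_l\le2^{-l-1}\tau$ is reopened.
3. The largest open level $l\le\sqrt N$ controls the epoch with its current candidate. If there is none, $u=0$.

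Since $A$ is Hurwitz and $u,w$ are bounded, $x$ and $e$ are bounded.

*Step 2: approximation of the steady-state input.* Put $h(s)=Ce^{As}B$ for $s\ge0$, and
$$
d(t)=\int_0^\infty Ce^{As}Ew(t-s)\,ds-Fw(t).
$$
Then $e=d+h*u$ up to an exponentially decaying term, and $d+h*u_s=0$. Define $z_k(t)$ like $\hat z_k(t)$, but with the values $H_id$ and with the two-sided processes $\Lambda_i$. It is a stationary process.

View $d(t)$ as a vector of functionals on $\mathcal W$. For each $f$, its value is, as a function of $t$, an element of $\mathcal Y$. If $f$ is annihilated by all samples of $d$ before time $0$, this element is zero by Theorem 2. So, for a.e. $\Lambda$, the components of every $d(s)$ lie in the closed span of those samples. By dominated convergence, each $d(s)$ is a mean-square limit of functions of $z_k(0)$ as $k\to\infty$.

Let $\bar u_s(t)=\mathbb E[u_s(t)\,|\,d(s),\,s\in\mathbb R]$. Then $\|\bar u_s(t)\|\le\bar u$ and $d+h*\bar u_s=0$. By the previous paragraph, $\bar u_s(0)$ is measurable with respect to $(z_k(0))_{k\ge1}$, up to null sets. By martingale convergence and density, $\|\psi(z_k(0))-\bar u_s(0)\|_2$ can be made arbitrarily small.

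The bounded stationary process $\zeta_{k,\psi}=\|d+h*\psi(z_k)\|$ satisfies
$$
\|\zeta_{k,\psi}(0)\|_2\le\|h\|_{L^1}\|\psi(z_k(0))-\bar u_s(0)\|_2.
$$
By Birkhoff's theorem, the time average of $\zeta_{k,\psi}^2$ converges a.s. to a limit $a_{k,\psi}$ with mean $\|\zeta_{k,\psi}(0)\|_2^2$. Therefore
$$
\inf_{k,\psi}a_{k,\psi}=0\quad\text{a.s.} \tag{19}
$$

*Step 3: good candidates.* Use the filtration generated by the whole path of $w$ and the sampling times up to the present. For a bounded predictable process $\varphi$, the strong law for martingales gives [23]
$$
\sum_{s\in\Lambda_i\cap[0,t]}\varphi(s)=\lambda_i\int_0^t\varphi(s)\,ds+o(t)\quad\text{a.s.} \tag{20}
$$
Both $e$ and $\zeta_{k,\psi}$ are bounded and predictable.

Whatever input has been applied, $\|\hat z_k(t)-z_k(t)\|\le c_k\|h-\hat h\|_{L^1}+o(1)$. Let $\tau(t)$ be the start of the epoch containing $t$. Whenever $(k,\psi,\hat h)$ controls that epoch,
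$$
\|e(t)\|\le\zeta_{k,\psi}(t)+c_{k,\psi}\|h-\hat h\|_{L^1}+ce^{-\gamma(t-\tau(t))}+o(1),
$$
for some $\gamma>0$. The square of the exponential term has time average zero.

Apply (20) to the squares of the first three terms. Choose $(k,\psi)$ by (19), and then choose $\hat h$ close to $h$. We conclude that, a.s., each level $l$ has a *good* candidate: the sum of $\|H_ie\|^2$ over all samples in $[0,t]$ taken under its control is at most $2^{-l-1}t$ for all large $t$.

*Step 4: convergence.* A closed level eventually reopens, because its account is frozen. Suppose that level $l$ is closed infinitely often. Then it reopens with a good candidate at arbitrarily late times $\tau'$. After a sufficiently late such time, and for as long as it stays open,
$$
S_l(\tau)\le2^{-l-1}\tau'+2^{-l-1}\tau\le2^{-l}\tau.
$$
So it is never closed again, a contradiction. Hence every level is eventually open forever. For each $l$, only levels at least $l$ are in control from some time on.

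By the Poisson tail bound and the Borel–Cantelli lemma, epoch $N$ contains $O(N)$ samples a.s. A level takes control only when its account is at most its threshold. Thus, at $\tau=N^2$, all accounts satisfy $S_{l'}\le2^{-l'}\tau+O(N)$, uniformly in $l'$. At most $\sqrt N$ levels have been used, so for every fixed $l$,
$$
\sum_i\sum_{s\in\Lambda_i\cap[0,\tau)}\|H_ie(s)\|^2\le O(1)+2^{1-l}\tau+O(N^{3/2}).
$$
The left side is therefore $o(\tau)$. By (20), $\int_0^t\sum_i\lambda_i\|H_ie\|^2ds=o(t)$. The matrix $\sum_i\lambda_iH_i^\top H_i$ is positive definite, and the theorem follows. ∎

**Remark 2.** For signals with singular spectrum, including quasi-periodic ones, $b\equiv0$. Theorem 3 then applies at all positive rates, with no knowledge of the number or location of the frequencies.

No periodic sampler has this property. Take a sampling period $\delta$, the plant $\dot x=-x+u$, $e=x-w$, and a uniform phase $\varphi$. The signals $a\cos\varphi$ and $a\cos(2\pi t/\delta+\varphi)$ both meet the hypotheses on $w$ and $u_s$ for small $a>0$. They have identical samples, so no regulator can track both. □

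## 5. Illustrative Examples

The following thresholds are computed directly from (C1) and (C2).

*Example 1.* Take the servomotor of [4]:
$$
A=\begin{bmatrix}-2&1\\0&0.8\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad E=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad C=\begin{bmatrix}0.1&0\end{bmatrix},\quad F=\begin{bmatrix}0&2\end{bmatrix}.
$$
Replace its harmonic exosystem by a spectral line of width $\sigma$ hertz. That is, let $\nu_s=0$, let $W>0$ on the bands $|\omega\pm\omega_0|\le\pi\sigma$, where $\omega_0>\pi\sigma$, and let $W=0$ elsewhere.

The plant is minimal and has no finite zeros, so both assumptions hold. Since $b(\mathbb R)=2\sigma$, formula (13) gives
$$
\lambda^\star=\max\{1.6,\ 2\sigma\},
$$
whatever the center frequency $\omega_0$. The rate $\lambda=2$ used in [4] permits exact regulation when $\sigma<1$. When $\sigma>1$ and $w$ is zero-mean Gaussian, no regulator achieves it at that rate.

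*Example 2.* Let $\dot x=-x+u$ and $e=x-w$ in $\mathbb R^2$, so that $\Phi=W$. Let $s$ be a scalar process with flat spectrum on $[-\pi\sigma,\pi\sigma]$, and use one sensor with $H_1=I$.

- If $w(t)=(s(t),s(t))$, the range of $\Phi$ on the band is a fixed line $Y$, and $b(Y)=\sigma$. Hence $\lambda^\star=\sigma$.
- If $w(t)=(s(t),s(t-1))$, the range is spanned by $(1,e^{-\mathrm j\omega})$. Then $b$ vanishes on every line and $b(\mathbb R^2)=\sigma$. Hence $\lambda^\star=\sigma/2$.

The two signals have the same componentwise spectra and the same spectral rank. These data therefore do not determine the critical rate.

Finally, let three uncorrelated scalar sources occupy disjoint bounded bands of measures $2\pi\sigma_1$, $2\pi\sigma_2$ and $2\pi\sigma_3$. Let them act along $(1,0)$, $(0,1)$ and $(1,1)$, respectively. With one sensor,
$$
\lambda^\star=\max\{\sigma_1,\ \sigma_2,\ \sigma_3,\ (\sigma_1+\sigma_2+\sigma_3)/2\}.
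$$
With an independent sensor for each component of $e$, (C2) becomes
$$
\lambda_1>\sigma_1,\qquad\lambda_2>\sigma_2,\qquad\lambda_1+\lambda_2>\sigma_1+\sigma_2+\sigma_3.
$$

## 6. Conclusions

Under Assumptions 1 and 2, the Poisson rates that permit exact regulation of a stationary signal by a linear regulator are described, up to the boundary, by one inequality for each unstable eigenvector and one for each subspace of the error space. For Gaussian signals, nonlinear regulators do not improve these thresholds. For Hurwitz plants and bounded, strictly stationary signals with a known input bound, the same rates suffice for regulation in time average without any model.

The boundary case $r(Y)=b(Y)$ is not decided here. The samples are assumed to be exact, the gains of the predictor need not stay bounded, and no convergence rate is claimed for the regulation error. The trade-off among excess sampling rate, measurement noise and speed of convergence is a natural next question.
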